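# Optimistic Lagrangian Hedging Is Optimal for Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic no-regret algorithms approach a correlated equilibrium at a rate of about $1/T$. Lower bounds on regret do not show that this rate is the best possible: in zero-sum games, learned models and non-uniform averaging give $T^{-3/2}$ from the same feedback. We prove that no such acceleration exists for correlated equilibria of multiplayer games. Our lower bounds apply to algorithms that observe expected losses, even if they coordinate the players, make polynomially many queries per round, and output an arbitrary distribution. For $N$ players with $n$ actions each, where $N$ is at least polylogarithmic, we obtain two results up to logarithmic factors. First, an $\varepsilon$-correlated equilibrium with $\varepsilon\le1/\mathrm{polylog}(n)$ requires $n\min\{n,N,\varepsilon^{-2}\}$ rounds, which matches classical no-swap-regret learning whenever $\varepsilon^{-2}\le\min\{n,N\}$. Second, the optimal convergence rate measured by internal regret is $\sqrt N/T$ for $T\ge N^2$. This rate is attained by optimistic Lagrangian hedging with the exponential potential.

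## 1 Introduction

When every player in a game keeps internal regret small, the average play is close to a correlated equilibrium. Algorithms designed for adversarial losses give an error of order $1/\sqrt T$ after $T$ rounds (Stoltz and Lugosi 2005; Blum and Mansour 2007). The losses in a fixed game can be predicted, and optimistic algorithms use this to converge faster (Chen and Peng 2020).

D'Orazio and Huang (2021) added optimism to Lagrangian hedging. Their algorithms cover internal regret and other forms of $\Phi$-regret, and their bounds hold for any sequence of predictions. They asked whether these algorithms improve convergence to correlated equilibria. Later work showed that optimistic dynamics can reach the rate $1/T$, up to logarithms and factors depending on the size of the game (Anagnostides et al. 2022a,b).

It is tempting to regard $1/T$ as the limit, since regret cannot be kept below a constant. However, that argument concerns only the uniform average of play. An algorithm may spend some rounds learning better predictions, and then give those rounds no weight. In two-player zero-sum games, Karmarkar, O'Carroll, and Sidford (2026) use this freedom to converge at the rate $T^{-3/2}$, with only logarithmic dependence on the number of actions. How much can better predictions and weights achieve for correlated equilibria?

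We answer this question for games with at least polylogarithmically many players. For $N$ players and $T\ge N^2$ rounds, the best possible error in the sense of internal regret is
$$\tilde\Theta\big(\sqrt N/T\big).$$
The upper bound is achieved by the algorithm of D'Orazio and Huang with a suitable prediction. Its proof is a short combination of known ideas. Our main contribution is the lower bound, which places no restriction on how the queries or the output are formed. In particular, no algorithm converges at a rate $\mathrm{poly}(N,\log n)\,T^{-1-\delta}$ with $\delta>0$, where $n$ is the number of actions.

The same construction applies to the stronger notion of approximation given by swap regret. For $\varepsilon\le1/\mathrm{polylog}(n)$, finding an $\varepsilon$-correlated equilibrium takes
$$\tilde\Omega\big(n\min\{n,N,\varepsilon^{-2}\}\big)$$
rounds. Thus, when $\varepsilon^{-2}\le\min\{n,N\}$, the classical $\tilde O(n/\varepsilon^2)$ guarantee against an adversary cannot be improved, even though the game is fixed and the players cooperate. To our knowledge, the best earlier lower bound for this feedback was $\tilde\Omega(\varepsilon^{-2/3})$ (Kornowski and Shamir 2024). With polylogarithmically many players and inverse polylogarithmic accuracy, that bound is polylogarithmic in $n$, while ours is nearly linear.

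## 2 Background

### 2.1 Games and $\Phi$-Equilibria

A game has $N$ players, each with action set $[n]$, and losses $\ell_i:[n]^N\to[0,1]$. For a distribution $\mu$ over action profiles and a map $\phi:[n]\to[n]$, the regret of player $i$ is
$$s_{i,\phi}(\mu)=\mathbb E_{a\sim\mu}\big[\ell_i(a)-\ell_i(\phi(a_i),a_{-i})\big].$$
For a set of maps $\Phi$, the *gap* of $\mu$ is $\max_{i}\max_{\phi\in\Phi}s_{i,\phi}(\mu)$. Taking all maps gives the swap gap $\mathrm{gap}_{\rm swap}(\mu)$. A distribution with swap gap at most $\varepsilon$ is an $\varepsilon$-correlated equilibrium.

We also use classes defined by a partition $\mathcal B$ of $[n]$. For a block $B\in\mathcal B$ and an action $b$, let $\phi_{B,b}$ send every action in $B$ to $b$ and fix the others. We write $\mathrm{gap}_{\mathcal B}$ for the gap of this class, which has at most $n^2$ maps. The partition into singletons gives internal regret, and the partition with one block gives external regret.

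To bound a gap from below, we exhibit row-stochastic matrices $U=(U_1,\dots,U_N)$ and consider
$$\mathrm{Reg}_U(a)=\frac1N\sum_{i=1}^N\Big(\ell_i(a)-\sum_bU_i(a_i,b)\,\ell_i(b,a_{-i})\Big).$$
A stochastic matrix is a mixture of maps, so
$$\mathbb E_\mu\mathrm{Reg}_U\le\mathrm{gap}_{\rm swap}(\mu).\tag{1}$$
If the rows of each $U_i$ agree within each block of $\mathcal B$, then summing over blocks gives
$$\mathbb E_\mu\mathrm{Reg}_U\le|\mathcal B|\,\mathrm{gap}_{\mathcal B}(\mu).\tag{2}$$

### 2.2 Queries

A *query* is a distribution $\mu$ over profiles. Its answer consists of the numbers $\mathbb E_{a\sim\mu}\,\ell_i(b,a_{-i})$ for all players $i$ and actions $b$. One round of full-information learning is one query at a product distribution.

A *$(T,Q)$-algorithm* knows the numbers of players and actions. It runs for at most $T$ rounds, makes at most $Q$ queries in each, and outputs any distribution over profiles. Its computation is unrestricted. We allow two kinds of algorithm:

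- deterministic algorithms, which receive exact answers;
- randomized algorithms, for which each returned number may contain an arbitrary error of at most $1/Q$.

We say that an algorithm *can be forced* to an outcome if the outcome occurs on some game. In the randomized case, it must occur with probability greater than $1/2$ under some admissible rule for answering.

This model includes higher-order methods. A derivative of order $d$ of the expected loss is an expected loss with $d$ players fixed to pure actions, so all such derivatives can be obtained with $(Nn)^d$ queries in a single round.

### 2.3 Optimistic Lagrangian Hedging

Lagrangian hedging (Gordon 2007) and its $\Phi$-regret version (Greenwald, Li, and Marks 2006) choose strategies using the gradient of a potential. We use $F(y)=\ln\sum_\phi e^{y_\phi}$ and a constant stepsize $\eta$.

Consider one player, with regret vectors $s_t\in\mathbb R^\Phi$ and sums $s_{1:t}=s_1+\dots+s_t$. Given a prediction $m_t$, the optimistic algorithm forms the weights
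$$w_t=\nabla F\big(\eta(s_{1:t-1}+m_t)\big)$$
and plays a fixed point of $\sum_\phi w_{t,\phi}\phi$, with each map extended linearly to mixed strategies. This ensures the Blackwell condition $\langle w_t,s_t\rangle=0$. Smoothness and then convexity of $F$ give
$$
\begin{aligned}
F(\eta s_{1:t})&\le F(\eta(s_{1:t-1}+m_t))-\eta\langle w_t,m_t\rangle+\tfrac{\eta^2}2\|s_t-m_t\|_\infty^2\\
&\le F(\eta s_{1:t-1})+\tfrac{\eta^2}2\|s_t-m_t\|_\infty^2 .
\end{aligned}
$$
Summing recovers the following case of Theorem 3 of D'Orazio and Huang (2021):
$$\max_\phi\,(s_{1:T})_\phi\le\frac{\ln|\Phi|}\eta+\frac\eta2\sum_{t=1}^T\|s_t-m_t\|_\infty^2.\tag{3}$$

If all players use $m_t=0$ and $\eta=\sqrt{2\ln|\Phi|/T}$, their average play has gap at most
$$\sqrt{2\ln|\Phi|/T}.\tag{4}$$
In particular, $O(n\log n/\varepsilon^2)$ queries suffice for an $\varepsilon$-correlated equilibrium.

## 3 An Optimistic Upper Bound

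We obtain an accurate prediction by repeatedly replacing it with the regret vector that it produces. Fix a partition $\mathcal B$ and the players' cumulative regrets. For predictions $m=(m_1,\dots,m_N)$, let $\Psi(m)$ be the list of regret vectors at the product distribution that the players would then play. Define
$$\|m\|=\max_i\sum_{B\in\mathcal B}\max_b|m_{i,B,b}|.$$
Since losses lie in $[0,1]$, we always have $\|\Psi(m)\|\le1$.

**Lemma 1.** *For all $m,m'$, we have $\|\Psi(m)-\Psi(m')\|\le4\eta\sqrt N\,\|m-m'\|$.*

*Proof.* Put $\delta=\eta\|m-m'\|$ and fix a player, with unnormalized weights $w_{B,b}=\exp(\eta(s_{1:t-1}+m)_{B,b})$. For $b\in B'$, the fixed point equation is
$$x_b\sum_cw_{B',c}=\sum_Bx(B)\,w_{B,b}.\tag{5}$$
Hence the block masses $x(B)$ are stationary for the chain with positive rates $\sum_{b\in B'}w_{B,b}$ from $B$ to $B'$.

By the Markov chain tree theorem (see Anantharam and Tsoucas 1989), $x(B)$ is proportional to the sum, over spanning trees directed toward $B$, of the product of the rates in the tree. A tree uses at most one rate out of each block. Replacing $m$ by $m'$ therefore changes each product by a factor of at most $e^{\delta}$, and each $x(B)$ by a factor of at most $e^{2\delta}$. Equation (5) then gives $|\ln(x_b/x'_b)|\le4\delta$.

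Hoeffding's lemma, applied to $\mathbb E_{b\sim x}[x'_b/x_b]=1$, yields $\mathrm{KL}(x\|x')\le8\delta^2$. Relative entropy adds over players. By Pinsker's inequality, the two product distributions satisfy $\|\mu-\mu'\|_1\le4\delta\sqrt N$. Finally, the regrets for a block $B$ involve only profiles with $a_i\in B$, so $\|\Psi(m)-\Psi(m')\|\le\|\mu-\mu'\|_1$. ∎

**Theorem 1.** *For every partition $\mathcal B$ and all $n,T\ge2$, optimistic Lagrangian hedging can use $T$ exact queries to produce $\mu$ with*
$$\mathrm{gap}_{\mathcal B}(\mu)=O\bigg(\min\bigg\{\frac{\sqrt N\log n\log T}{T},\ \sqrt{\frac{\log n}T}\bigg\}\bigg).$$

*Proof.* The second bound is (4). For the first, take $\eta=1/(8\sqrt N)$ and $q=\lceil\log_2T\rceil$. At each step, start with $m^0=0$ and compute $m^j=\Psi(m^{j-1})$ for $j=1,\dots,q$, using $q$ queries. Use $m^{q-1}$ as the prediction, so that the actual regret vectors are $m^q$.

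By Lemma 1, the prediction error is at most $2^{1-q}\le2/T$. After $\lfloor T/q\rfloor$ steps, (3) bounds every player's regret by $16\sqrt N\ln n+1$. Output the average of the distributions played at these steps. ∎

Each player can carry out this procedure using only its own loss vectors.

## 4 A General Lower Bound

We construct a random game and matrices $U$ such that $\mathrm{Reg}_U(a)$ is positive except at a rare set of profiles. Every approximate equilibrium must give weight to that set. The game will reveal the information needed to find it only one piece per round.

### 4.1 Games Revealed in Stages

Let $\omega_1,\dots,\omega_D$ be independent random variables, each taking finitely many values. Suppose they determine an $N$-player game $\ell$ with losses in $[1/4,3/4]$. We say the game has *leakage* $\zeta$ and *margin* $\tau\in(0,1]$ if the following conditions hold.

**(S1)** For each $k\in[D]$ there is a game $\ell^k$, determined by $\omega_{\le k}$, such that for every $i$ and every fixed $a_{-i}$,
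$$\mathbb E\Big[\max_b\big|\ell_i(b,a_{-i})-\ell_i^k(b,a_{-i})\big|\ \Big|\ \omega_{<k}\Big]\le\zeta .$$

**(S2)** There is a function $f\ge0$ on profiles, determined by $\omega_D$, with $\mathbb Ef(a)\le\zeta$ for each $a$. With probability at least $7/8$, there are stochastic matrices $U$ such that $\mathrm{Reg}_U(a)\ge\tau-f(a)$ for all $a$.

**Lemma 2.** *If $\zeta\le\tau/(200D^2Q^2N)$, then every $(D-1,Q)$-algorithm can be forced to output $\mu$ with $\mathbb E_\mu\mathrm{Reg}_U\ge\tau/2$, where $U$ is as in (S2).*

The idea is to answer round $k$ using $\ell^k$. For exact answers, we perturb the game slightly so that it agrees with everything already reported. The proof is in the appendix.

### 4.2 A Search Tree with Hidden Keys

Fix $K=2^L\ge2$ and integers $R,Q\ge1$. Let $D=KR$, choose an integer $M\ge\max\{200,\,10\ln(DQ)\}$, and set
$$N=M^8R,\qquad\beta=\frac1{M\sqrt R},\qquad\gamma=\frac\beta{4M}.\tag{6}$$
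We will use $L\le M$ and $\gamma\sqrt N=M^2/4$.

**Actions.** Take a complete binary tree with leaves $1,\dots,K$ from left to right. Each leaf holds one action, and each internal node holds $M^3$ actions. There are $N$ further actions, called *signals*.

An internal node $w$ has a left child $w^-$ and a right child $w^+$. Let $\iota(w)$ be the leftmost leaf in the subtree of $w^+$. The map $\iota$ is a bijection from the internal nodes to $\{2,\dots,K\}$.

**Keys and hints.** A *stage* is a pair $(v,r)\in[K]\times[R]$, numbered $k=(v-1)R+r$. For each player $i$, draw the following independently.

- For each internal node $w$, the *key* $e_i(w)$ is a uniformly random action at $w$.
- For each stage $k$, the *hint* $\sigma_{k,i}$ assigns an independent uniform sign to each signal, and zero to every other action.

For a leaf $y$, we let $e_i(y)$ denote its only action. The variable $\omega_k$ consists of all hints of stage $k$. If $k=(v,1)$ with $v\ge2$, it also contains all keys of the node $w$ with $\iota(w)=v$.

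One distribution on the signals can be correlated with all $R$ hints of a leaf.

**Lemma 3.** *With probability at least $7/8$, there are distributions $u_{i,y}$ on the signals, one for each player $i$ and leaf $y$, such that for every stage $k=(v,r)$,*
$$\langle u_{i,v},\sigma_{k,i}\rangle\ge2M\gamma,\qquad\langle u_{i,y},\sigma_{k,i}\rangle\ge-\gamma/2\quad(y\ne v).$$

The proof is a concentration argument, given in the appendix.

**Deviations.** On the event of Lemma 3, define $U_i$ as follows.

| Current action | Next action |
|---|---|
| the key $e_i(w)$ of an internal node $w$ | $e_i(w^+)$ |
| any other action at $w$ | $e_i(w^-)$ |
| the leaf $y$ | a signal drawn from $u_{i,y}$ |
| any signal | $e_i(\mathrm{root})$ |

At a node whose key is unknown, this walk appears to turn left, since almost every action there does so. Once the key is known, the walk is seen to turn right. As keys are revealed in the order of $\iota$, the apparent cycle passes through each of the $K$ leaves in turn, although its length is always $L+2$. The short cycle gives a large margin, and the number of leaves gives a large number of rounds.

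**Stage losses.** Fix $k=(v,r)$. For a node $y$, let
$$t(y)=\mathrm{height}(y)+(L+2)\,\mathbf 1\{v\text{ is not in the subtree of }y\},$$
where leaves have height zero. Define a function on the actions by
$$
h(b)=\begin{cases}
1+t(w^+)&\text{if }b=e_i(w)\text{ for an internal node }w\text{ with }\iota(w)\le v,\\
1+t(w^-)&\text{if }b\text{ is any other action at an internal node }w,\\
t(y)&\text{if }b\text{ is the leaf }y,\\
L+1&\text{if }b\text{ is a signal.}
\end{cases}
$$
This is the apparent number of steps needed to reach $v$. The stage loss of player $i$, and its regret against $U_i$, are
$$g_{k,i}=\gamma h-\sigma_{k,i},\qquad d_{k,i}=g_{k,i}-U_ig_{k,i}.$$
The function $g_{k,i}$ is determined by $\omega_{\le k}$. Since $0\le h\le2L+2$, it takes values in $[-1,2]$, and so $|d_{k,i}|\le3$.

We next measure whether a profile displays knowledge of $\omega_k$. Let
$$Y_k(a)=\sum_i\sigma_{k,i}(a_i).$$
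When $\omega_k$ contains the keys of a node $w$, we instead let $Y_k(a)$ be the maximum of this sum and
$$\sum_i\big(\mathbf 1\{a_i=e_i(w)\}-M^{-3}\big).$$

**Lemma 4.** *On the event of Lemma 3, if $Y_{k'}(a)\le2M\sqrt N$ for all $k'\ge k$, then*
$$\sum_id_{k,i}(a_i)\ge\gamma N/4.$$

*Proof.* Let $k=(v,r)$. We first check that $h(e_i(y))=t(y)$ for every node $y$. For leaves this is the definition. For an internal node $w$ with $\iota(w)\le v$, the leaf $v$ is not in the left subtree, so $t(w)=1+t(w^+)$. If $\iota(w)>v$, then $v$ is not in the right subtree, so $t(w)=1+t(w^-)$.

Call $w$ *pending* if $v$ lies in the subtree of $w^-$. There are at most $L$ pending nodes, and each has $\iota(w)>v$. We compute $h-U_ih$.

- At an action of an internal node other than its key, the value is $1$.
- At a key with $\iota(w)\le v$, the value is $1$.
- At a key with $\iota(w)>v$, the value is $1+t(w^-)-t(w^+)$. This is $1-(L+2)$ if $w$ is pending and $1$ otherwise.
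- At a leaf $y$, the value is $t(y)-(L+1)$. This is $1-(L+2)$ if $y=v$ and $1$ otherwise.
- At a signal, the value is $L+1-t(\mathrm{root})=1$.

The function $U_i\sigma_{k,i}$ vanishes away from the leaves. By Lemma 3, it is at least $2M\gamma\ge(L+2)\gamma$ at $v$, and at least $-\gamma/2$ at the other leaves. Therefore, for every action $b$,
$$d_{k,i}(b)\ge\frac\gamma2-\sigma_{k,i}(b)-2M\gamma\,\mathbf 1\{b=e_i(w)\text{ for a pending }w\}.$$

The keys of a pending node belong to a stage after $k$. By the hypothesis, at most $N/M^3+2M\sqrt N$ players play their key at that node. Summing over players and using (6),
$$
\sum_id_{k,i}(a_i)\ge\frac{\gamma N}2-2M\sqrt N-2M^2\gamma\Big(\frac N{M^3}+2M\sqrt N\Big)
\ge\gamma N\Big(\frac12-\frac{14}M\Big)\ge\frac{\gamma N}4 .
$$
∎

### 4.3 Choosing the Stage

We would like to use the stage following the last one whose statistic is large. However, each player's stage must be chosen from the other players' actions alone. We use a smooth rule, so that omitting one player has little effect.

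Let $\lambda(\theta)=1/(1+e^{-\theta})$. Given $\theta\in\mathbb R^D$, let each test $k\in[D]$ *fire* independently with probability $\lambda(\theta_k)$. Let $J(\theta)$ be the last test that fires, or $0$ if none does.

**Lemma 5.** *If $\psi:\{0,\dots,D\}\to[-3,3]$, then*
$$\big|\mathbb E\psi(J(\theta))-\mathbb E\psi(J(\theta'))\big|\le6\|\theta-\theta'\|_\infty.$$

*Proof.* Test $k$ affects $J$ only when no later test fires. Since $0\le\lambda'\le\lambda$,
$$\Big|\frac{\partial}{\partial\theta_k}\mathbb E\psi(J)\Big|\le6\lambda(\theta_k)\prod_{j>k}\big(1-\lambda(\theta_j)\big)=6\Pr(J=k).$$
These bounds sum to at most $6$. Integrating along the segment from $\theta$ to $\theta'$ proves the claim. ∎

Put $\theta_k(a)=Y_k(a)/\sqrt N-M$. Define $\theta^i_k(a_{-i})$ in the same way, with player $i$'s term omitted from the sums. With $g_{D+1,i}=d_{D+1,i}=0$, our game is
$$\ell_i(b,a_{-i})=\frac12+\frac18\,\mathbb E\Big[g_{J(\theta^i(a_{-i}))+1,\;i}(b)\Big].\tag{7}$$
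The expectation is over the tests only. For each $\omega$, this is an ordinary finite game with losses in $[1/4,3/4]$.

**Theorem 2.** *With the parameters above, every $(KR-1,Q)$-algorithm can be forced to output $\mu$ with*
$$\mathbb E_\mu\mathrm{Reg}_U\ge\frac1{512M^2\sqrt R}.$$
*The game has $N=M^8R$ players. Its actions are $N$ signals, on which the rows of each $U_i$ agree, and fewer than $2KM^3$ other actions.*

*Proof.* We show that (7) has leakage $\zeta=4De^{-M}$ and margin $\tau=\gamma/64=1/(256M^2\sqrt R)$. The hypothesis of Lemma 2 then reads
$$e^M\ge204800\,M^{10}R^{3/2}D^3Q^2 .$$
It holds because $R^{3/2}D^3Q^2\le(DQ)^5\le e^{M/2}$ and $M\ge200$.

*Condition (S1).* Fix a profile. Each sum defining $Y_k$ depends only on $\omega_k$, and has independent terms in $[-1,1]$ with nonpositive means. Hoeffding's lemma gives $\mathbb Ee^{Y_k/\sqrt N}\le2e^{1/2}<4$, and the same holds if a player is omitted. Since $\lambda(\theta)\le e^\theta$,
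$$\mathbb E\lambda(\theta_k(a))\le4e^{-M},\qquad\mathbb E\lambda(\theta_k^i(a_{-i}))\le4e^{-M}.\tag{8}$$

Define $\ell^k$ by (7) with tests $k,\dots,D$ prevented from firing. It uses only tests $1,\dots,k-1$ and stage losses $1,\dots,k$, so it is determined by $\omega_{\le k}$. Moreover,
$$\max_b\big|\ell_i(b,a_{-i})-\ell_i^k(b,a_{-i})\big|\le\sum_{j\ge k}\lambda(\theta^i_j(a_{-i})).$$
The right side is independent of $\omega_{<k}$, and has mean at most $\zeta$ by (8).

*Condition (S2).* Take $f(a)=\lambda(\theta_D(a))$, whose mean is at most $\zeta$. Assume the event of Lemma 3, fix $a$, and write $J=J(\theta(a))$. Since $\|\theta^i(a_{-i})-\theta(a)\|_\infty\le1/\sqrt N$, Lemma 5 gives
$$8N\,\mathrm{Reg}_U(a)\ge\mathbb E\sum_id_{J+1,i}(a_i)-6\sqrt N.$$

Except with probability $De^{-M}$, every test with $Y_k(a)>2M\sqrt N$ fires. When this happens and $J<D$, Lemma 4 applies to stage $J+1$. The event $J=D$ has probability $f(a)$, and on it the sum is zero. In every case the sum is at least $-3N$. Hence
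$$
\begin{aligned}
8N\,\mathrm{Reg}_U(a)&\ge\frac{\gamma N}4\big(1-f(a)-De^{-M}\big)-3NDe^{-M}-6\sqrt N\\
&\ge\frac{\gamma N}8-\frac{\gamma N}4f(a).
\end{aligned}
$$
The last line uses $6\sqrt N=24\gamma N/M^2$ and $De^{-M}\le\tau/800$. Thus $\mathrm{Reg}_U(a)\ge\tau-f(a)$, and Lemma 2 completes the proof. ∎

## 5 Optimal Rates for $\Phi$-Regret

In this section, $c$ is any fixed positive integer, and $C$ is a sufficiently large constant depending only on $c$. We now use $N$ for an upper bound on the number of players. We have not optimized the logarithmic factors.

### 5.1 Swap Regret

**Theorem 3.** *Let $n\ge C$, $N\ge C\log^8n$, and $0<\varepsilon\le1/(C\log^2n)$. If*
$$T<\frac{n\min\{n,N,\varepsilon^{-2}\}}{C\log^{11}n},$$
*then every $(T,n^c)$-algorithm can be forced to a swap gap greater than $\varepsilon$, on a game with at most $N$ players and at most $n$ actions.*

*Proof.* Take $M=\lceil10(c+2)\ln n\rceil$. Let $K$ be the largest power of two not exceeding $n/(4M^3)$, and let
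$$R=\bigg\lfloor\min\bigg\{\frac N{M^8},\ \frac n{2M^8},\ \frac1{(600M^2\varepsilon)^2}\bigg\}\bigg\rfloor.$$
For large $C$ we have $K\ge2$, $R\ge1$, and $T<KR\le n^2$, so Theorem 2 applies. Its game has at most $N$ players and at most $2KM^3+M^8R\le n$ actions. By (1), the swap gap is at least $1/(512M^2\sqrt R)>\varepsilon$. ∎

When $\varepsilon^{-2}\le\min\{n,N\}$, this matches (4), and the round complexity is $\tilde\Theta(n/\varepsilon^2)$. Some restriction on $\varepsilon$ is necessary, since polylogarithmically many rounds suffice at any constant accuracy (Dagan et al. 2024; Peng and Rubinstein 2024).

### 5.2 Internal Regret and Partitions

**Theorem 4.** *Let $T\ge C$ and $N\ge C\log^8T$. There are $n\le T^2$ and a partition $\mathcal B$ of $[n]$ such that every $(T,T^c)$-algorithm can be forced to*
$$\mathrm{gap}_{\mathcal B}(\mu)\ge\frac1{C\log^9T}\min\bigg\{\frac{\sqrt N}T,\ \frac1{\sqrt T}\bigg\}$$
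*on a game with $n$ actions and at most $N$ players. If $T\ge N^2$, the bound holds for the partition into singletons, that is, for internal regret.*

*Proof.* Take $M=\lceil10(c+2)\ln T\rceil$ and $R=\lfloor\min\{N,T\}/M^8\rfloor\ge1$. Let $K$ be the smallest power of two with $KR>T$. Then $K\ge2$ and $KR\le2T$, so Theorem 2 applies. Its game has $n\le4TM^3+T\le T^2$ actions.

If $T\ge N^2$, use the partition into singletons. The number of signals is then at most $N\le T/N\le T/R$. Otherwise, put all signals in one block and leave the other actions as singletons. In both cases $|\mathcal B|\le5TM^3/R$. By (2),
$$\mathrm{gap}_{\mathcal B}(\mu)\ge\frac{\sqrt R}{2560M^5T}.$$
The result follows from $R\ge\min\{N,T\}/(2M^8)$. ∎

Theorems 1 and 4 agree up to logarithmic factors. In the worst case over partition classes, optimism gives no polynomial improvement while $T\le N$. After that, it improves on the adversarial rate by a factor of $\sqrt{T/N}$, and no other use of the feedback does polynomially better.

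## 6 Related Work

The closest lower bound in our model is that of Kornowski and Shamir (2024). They show that deterministic algorithms need $\tilde\Omega(\varepsilon^{-2/3})$ matrix-vector queries to solve a zero-sum game, and Karmarkar, O'Carroll, and Sidford (2026) match this bound. Lower bounds on regret in self-play (Daskalakis, Deckelbaum, and Kim 2015; Tsuchiya 2026) constrain the uniform average of play, but not an arbitrary output. Hart and Nisan (2018) prove lower bounds for correlated equilibria when only pure profiles may be queried.

Dagan et al. (2024) and Peng and Rubinstein (2024) use trees both to minimize swap regret and to bound it from below. Their work suggested the recursive shape of our construction. Their lower bounds concern a learner facing a sequence of losses, whereas we need a single fixed game and a deviation that defeats every reweighting of the play.

Several other ingredients have established precedents. Certifying a gap by stochastic matrices is the duality used by Hart and Schmeidler (1989). Revealing one random direction per round follows the parallel optimization lower bound of Nemirovski (1994). Lemma 5 is similar in spirit to the sparse vector technique in differential privacy (Dwork and Roth 2014).

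For the upper bound, the exponential algorithm for internal regret is due to Stoltz and Lugosi (2005). Chen and Peng (2020) and Anagnostides et al. (2022a) used the Markov chain tree theorem to analyze optimistic dynamics. Refining a prediction by contraction comes from Nemirovski (2004) and Piliouras, Sim, and Skoulakis (2022). Soleymani and Piliouras (2026) obtained a $\sqrt N$ dependence for external regret by comparing product distributions directly, which we also do in Lemma 1.

## 7 Conclusion

With accurate predictions, optimistic Lagrangian hedging approaches correlated equilibria at the rate $\tilde O(\sqrt N/T)$ in the sense of internal regret. We have shown that this rate is optimal when $N$ lies between a power of $\log T$ and $\sqrt T$. Neither reweighting, coordination, parallel queries, nor derivatives of fixed order can improve it by more than logarithmic factors. For swap regret with many players and actions, even the non-optimistic rate is optimal at moderate accuracy.

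Several cases remain open. Our construction needs polylogarithmically many players, so a faster rate may exist for two. We do not determine the internal regret rate for $N>\sqrt T$, or the swap regret complexity for $\varepsilon^{-2}>\min\{n,N\}$. Finally, our bound for randomized algorithms allows inverse polynomial errors in the answers. Does it also hold when the answers are exact?

## Appendix

### A Proof of Lemma 2

We may take $\ell^D=\ell$. We extend the algorithm arbitrarily to sequences of answers that are consistent with no game.

**Randomized algorithms.** Answer every query in round $k$ according to $\ell^k$. The queries of round $k$ are then determined by $\omega_{<k}$ and the algorithm's coins. By (S1) and Markov's inequality, the answer for a given query and player differs from the true answer by more than $1/Q$ with probability at most $Q\zeta$. Thus all answers are admissible except with probability $DQ^2N\zeta\le1/200$.

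The output $\mu$ is independent of $\omega_D$, so
$$\Pr\big(\mathbb E_\mu f>\tau/4\big)\le4\zeta/\tau\le1/50.\tag{9}$$
Together with (S2), this shows that with probability greater than $1/2$, all answers are admissible and $\mathbb E_\mu\mathrm{Reg}_U\ge3\tau/4$. By averaging, the same holds over the coins alone for some fixed $\omega$. For that game, answer according to $\ell^k$ whenever doing so is admissible, and truthfully otherwise.

**Deterministic algorithms.** We use two standard facts. Let $V$ be a $p$-dimensional space of signed measures on a finite set.

1. By Auerbach's lemma, $V$ has a basis $\nu_1,\dots,\nu_p$ with $\|\nu_j\|_1=1$, such that every $\nu=\sum_j\alpha_j\nu_j$ satisfies $|\alpha_j|\le\|\nu\|_1$ for all $j$.
2. By the Hahn–Banach theorem, a linear functional on $V$ extends to all signed measures with the same norm.

For any function $G$, the functional $\nu\mapsto\langle G,\nu\rangle$ on $V$ has norm at most $\sum_j|\langle G,\nu_j\rangle|$. Extending its negative gives a function $z$ with
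$$\langle G+z,\nu\rangle=0\quad\text{for all }\nu\in V,\qquad\|z\|_\infty\le\sum_{j=1}^p\langle|G|,|\nu_j|\rangle.\tag{10}$$

We define corrections $z^1=0,z^2,\dots,z^D$, and answer round $k$ exactly according to
$$\hat\ell^k=\ell^k+z^1+\dots+z^k.$$
For $k\ge2$ and each player $i$, let $V$ be the span of the marginals on $a_{-i}$ of the queries in rounds $1,\dots,k-1$. Its dimension is at most $DQ$. Fix an Auerbach basis depending only on $V$. For each action $b$, obtain $z^k_i(b,\cdot)$ from (10) with
$$G=\ell_i^k(b,\cdot)-\ell_i^{k-1}(b,\cdot).$$
Then $\hat\ell^k$ and $\hat\ell^{k-1}$ give the same answers in rounds $1,\dots,k-1$. Consequently, every answer is exact for the final game $\hat\ell^D$.

By induction, $\hat\ell^k$ is determined by $\omega_{\le k}$. The queries in rounds $1,\dots,k-1$, and hence the bases used for $z^k$, are determined by $\omega_{<k-1}$. Conditioned on these variables, (S1) gives $\mathbb E\max_b|G(a_{-i})|\le2\zeta$ for each $a_{-i}$. Summing (10) over basis elements, players and stages,
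$$\mathbb E\sum_k\|z^k\|_\infty\le2D^2QN\zeta.$$
This sum therefore exceeds $\tau/8$ with probability at most $2/25$.

The output is determined by $\omega_{<D}$, so (9) holds again. Since $1/8+2/25+1/50<1$, there is an $\omega$ for which the matrices in (S2) exist, $\|\hat\ell^D-\ell\|_\infty\le\tau/8$, and $\mathbb E_\mu f\le\tau/4$. The game $\hat\ell^D$ then has losses in $[0,1]$, and passing from $\ell$ to $\hat\ell^D$ changes $\mathrm{Reg}_U$ by at most $\tau/4$. In this game,
$$\mathbb E_\mu\mathrm{Reg}_U\ge\tau-\frac\tau4-\frac\tau4=\frac\tau2.$$
∎

### B Proof of Lemma 3

For a player $i$, a leaf $y$ and a signal $b$, let
$$\rho_{i,y}(b)=1+\beta\sum_{r=1}^R\sigma_{(y,r),i}(b).$$
By Hoeffding's inequality, each of these numbers lies in $[1/2,3/2]$ except with probability $2e^{-M^2/8}$.

Now fix a stage $k=(v,r)$ as well, and put
$$\rho'=\rho_{i,y}-\beta\,\mathbf 1\{y=v\}\,\sigma_{k,i}.$$
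The function $\rho'$ is independent of $\sigma_{k,i}$. It satisfies $\|\rho'\|_\infty\le2$ whenever $\rho_{i,y}$ takes values in $[1/2,3/2]$. Conditioned on any $\rho'$ with $\|\rho'\|_\infty\le2$, Hoeffding's inequality over the $N$ signals gives
$$\Pr\bigg(\Big|\frac1N\sum_b\rho'(b)\sigma_{k,i}(b)\Big|>\frac\beta{M^2}\bigg)\le2\exp\Big(-\frac{N\beta^2}{8M^4}\Big)=2e^{-M^2/8}.$$

We have considered $N^2K+NKD\le2M^{16}D^3$ events. Since $D\le e^{M/10}$ and $M\ge200$, their total failure probability is less than $1/8$. Outside these events, for all $i$, $y$ and $k=(v,r)$,
$$\Big|\frac1N\sum_b\rho_{i,y}(b)\sigma_{k,i}(b)-\beta\,\mathbf 1\{y=v\}\Big|\le\frac\beta{M^2}.$$

Let $u_{i,y}$ be proportional to $\rho_{i,y}$. Its normalizing constant lies in $[N/2,3N/2]$. Therefore
$$\langle u_{i,v},\sigma_{k,i}\rangle\ge\frac23\beta\big(1-M^{-2}\big)\ge\frac\beta2=2M\gamma,$$
and for $y\ne v$,
$$\langle u_{i,y},\sigma_{k,i}\rangle\ge-\frac{2\beta}{M^2}=-\frac{8\gamma}M\ge-\frac\gamma2.$$
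∎
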